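# When Is the Continuation of a Particle System a Fluid?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuation method turns a lattice of Newtonian particles into a PDE, which reduces to the compressible Euler equations if the lattice is assumed to deform isotropically. We ask which central pair forces make this assumption unnecessary, in the sense that the PDE has no shear stress on some open set of strains. We classify them in every dimension $n\ge2$, among continuous forces that decay like $r^{-n-1-\delta}$ or faster. However small the open set is, the pressure must be proportional to the squared density, and the potential must coincide at large distances with a function whose Fourier transform has compact support. In particular, no exponentially decaying force gives the Euler equations with nonzero pressure on an open set of strains. Two such forces with the same stress near a single strain agree beyond a finite distance. The proof rests on a mean-square formula for Epstein zeta functions.

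## I. Introduction

Solids and fluids can be built from the same particles. In a continuum model they differ by their stress: a solid resists a change of shape, while an ideal fluid responds only to a change of volume. Any passage from particles to the Euler equations has to explain where the shear stress goes.

Nikitin, Canudas-de-Wit and Frasca [1] make this passage by their *continuation* method, which labels the particles by a lattice and replaces differences by derivatives. The resulting PDE contains a full compression tensor. They assume that this tensor is everywhere a multiple of a rotation, and obtain the Euler equations. The assumption is severe. It makes the map from labels to positions conformal, so for $n\ge3$ Liouville's theorem leaves only Möbius maps. This suggests a question: *for which forces can the assumption be dropped, at least for all strains near a given one?*

Without isotropy the PDE is the *Cauchy–Born* model of elasticity [2], [3]. One family of potentials is known to lose its shear stiffness. Sütő [4] showed that for *band-limited* potentials, whose Fourier transform has compact support, the energy of a lattice depends only on its density as long as the reciprocal lattice avoids the band. These are the *stealthy* potentials of [5]. Their pressure is quadratic in the density, as it is in the hydrodynamic limit of the Vlasov equation [6].

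In the opposite direction, *lattice inversion* [7], [8] recovers a potential from the energy of a lattice under all dilations up to infinity. It does not apply to a small set of strains. There, infinitely many neighbour shells can cancel each other, as Sütő's example shows. We know of no earlier converse to that example on a bounded set of strains.

We prove such a converse. Let $n\ge2$ and let the force be continuous and $O(r^{-n-1-\delta})$ at infinity. If the shear stress vanishes on an open set of strains, then the potential is the sum of a band-limited function and a function of finite range. Theorem 1 bounds the bandwidth and the range, and Theorem 2 gives a necessary and sufficient condition. These results concern the PDE. We make no claim about convergence of particle trajectories.

Our idea is to treat the question as an observability problem and use the compactness–uniqueness scheme of control theory [9]. We split off finite-range and band-limited parts, as in Lax–Phillips scattering [10] and in Burnol's one-dimensional theory of lattice sums [11], and show that the rest is observable from any open set. The estimate behind this is a two-frequency version of quantum unique ergodicity for Eisenstein series. The one-frequency case is due to Luo and Sarnak [12] for $n=2$ and to Zhang [13] for $n\ge3$. For $n=2$ we follow the method of Young [14], and for $n\ge3$ we give a direct argument.

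Section II formulates the problem. Section III studies lattice sums on an open set, and Section IV derives the band limit. Section V contains the classification and its consequences. Four lemmas are proved in the Appendix.

## II. Continuation without isotropy

### A. System of particles

Consider unit masses $x_i\in\mathbb R^n$, $i\in\mathbb Z^n$, with
$$\ddot x_i=\sum_{q\ne0}F(x_i-x_{i+q}),\qquad F(x)=f(|x|)\,x/|x|.$$

**Assumption 1.** We have $n\ge2$, the function $f$ is continuous on $(0,\infty)$, and $f(r)=O(r^{-n-1-\delta})$ as $r\to\infty$ for some $\delta>0$.

This holds throughout, and it makes the stress finite. The potential is $V(r)=\int_r^\infty f$. We identify radial functions with their profiles, and write $q>0$ for lexicographic positivity.

The continuation of [1, Sec. V-B] replaces $i$ by a continuous index $M$. With $A=\partial x/\partial M$ it reads
$$\partial_t^2x=\operatorname{div}_M\frac{\partial W}{\partial A},\qquad W=\sum_{q>0}V(|Aq|).$$
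By the Piola identity, the density $\rho=1/\det A>0$ and the velocity field $u$ satisfy
$$\partial_t\rho+\nabla\cdot(\rho u)=0,\qquad \rho(\partial_tu+u\cdot\nabla u)=-\nabla\cdot\Pi,\qquad \Pi=-\rho\frac{\partial W}{\partial A}A^T. \tag{1}$$
The energy $W$ depends only on the strain $C=A^TA$, which lies in the cone $\mathcal C$ of positive definite matrices. We write $|q|_C=(q^TCq)^{1/2}$.

**Definition 1.** A *region* is a nonempty connected open set $U$ with compact closure in $\mathcal C$. The force is *Eulerian* on $U$ if $\Pi$ is a scalar matrix $P\,I$ whenever $C\in U$.

### B. Pressure law

The pressure is fixed by the classical Cauchy relations [2].

**Proposition 1.** *The force is Eulerian on a region $U$ if and only if $W=\alpha+\beta\rho$ on $U$ for some constants $\alpha,\beta$. In this case $P=\beta\rho^2$.*

*Proof.* The tensor $\Pi$ is scalar exactly when $\partial W/\partial C$ is parallel to $C^{-1}$. This means that locally $W=h(\Delta)$, where $\Delta=\det C$.

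Use the entries $C_{ij}$, $i\le j$, as coordinates. The operator $\partial_{11}\partial_{22}-\frac14\partial_{12}^2$ annihilates every function of $q^TCq$, so it annihilates $W$ in the sense of distributions. By Jacobi's identity it maps $h(\Delta)$ to $m(\Delta h''+\frac32h')$. Here $m>0$ is the minor of $C$ obtained by deleting the first two rows and columns, with $m=1$ if $n=2$. Hence $h=\alpha+\beta\Delta^{-1/2}=\alpha+\beta\rho$, and (1) gives $\Pi=\beta\rho^2I$. The converse follows from (1) as well. ∎

### C. Motivating example

Let $\hat G(x)=\int G(\xi)e^{-2\pi ix\cdot\xi}d\xi$. Suppose that
$$V=V_0+\hat G, \tag{2}$$
where $V_0$ vanishes for large $r$ and $G$ is continuous, radial and compactly supported. Let $\mathcal P$ be the set of primitive vectors $q>0$, and put $g^\sharp(r)=\sum_{m\ge1}g(mr)$. Poisson summation gives
$$W(C)=\tfrac12\big(\rho\,G(0)-\hat G(0)\big)+\sum_{q\in\mathcal P}V_0^\sharp(|q|_C)+\rho\sum_{k\in\mathcal P}G^\sharp(|k|_{C^{-1}}). \tag{3}$$
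Both sums are finite on a region. If the supports of $V_0$ and $G$ are small enough, the sums vanish and the force is Eulerian. This is the mechanism of [4]. The next two sections show that every Eulerian force has the form (2).

## III. Lattice sums on an open set

Time plays no further role, so we reuse the letter $t$. Write $C=e^{2t}Y$ with $Y\in X=\{Y\in\mathcal C:\det Y=1\}$, so that $\rho=e^{-nt}$. Integrals over $\mathcal C$ use $dt\,dY$, where $dY$ is the invariant measure. For $q,k\in\mathcal P$ put
$$\ell_q(C)=\log|q|_C=t+\log|q|_Y,\qquad \ell_k^*(C)=\log|k|_{C^{-1}}=-t+\log|k|_{Y^{-1}}.$$
The symbol $\int_{(d)}$ denotes integration over the line $\operatorname{Re}s=d$.

### A. Epstein zeta function

For $\operatorname{Re}s>n$ let
$$E(Y,s)=\sum_{q\in\mathcal P}|q|_Y^{-s},\qquad Z(Y,s)=\zeta(s)E(Y,s),\qquad \gamma(s)=\pi^{-s/2}\Gamma(s/2).$$
We use the following classical facts [15], [16].

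- $Z$ continues meromorphically and is real analytic in $Y$. Its only pole is a simple one at $s=n$, where $E$ has a residue $\kappa>0$ independent of $Y$.
- $Z$ grows polynomially in vertical strips, locally uniformly in $Y$.
- $\gamma(s)Z(Y,s)=\gamma(n-s)Z(Y^{-1},n-s)$.
- On $\operatorname{Re}s\ge1$, the function $1/\zeta$ is holomorphic and $O(\log(2+|\operatorname{Im}s|))$.

Thus
$$E(Y,s)=\sigma(s)E(Y^{-1},n-s),\qquad \sigma(s)=\frac{\gamma(n-s)\zeta(n-s)}{\gamma(s)\zeta(s)},$$
and $|\sigma|=1$ on the line $\operatorname{Re}s=n/2$.

For $v\in L^2(\mathbb R)$ put $\tilde v(s)=\int v(\ell)e^{(s-n/2)\ell}d\ell$. On that line this is the Fourier transform. Define a unitary involution $J$ and, for rapidly decreasing $\tilde v$, an operator $T$ by
$$\widetilde{Jv}(s)=\sigma(n-s)\,\tilde v(n-s),\qquad Tv(C)=\frac1{2\pi i}\int_{(n/2)}\tilde v(s)E(Y,s)e^{(n/2-s)t}ds.$$
The functional equation says that $TJv(C)=Tv(C^{-1})$.

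Let $H_L\subset L^2(\mathbb R)$ consist of the functions vanishing on $(L,\infty)$. For smooth compactly supported $a,b\in H_L$, moving the contour to the right gives
$$\begin{aligned}Ta&=\Sigma a-\kappa\,\tilde a(n)e^{-nt/2},&\Sigma a&=\sum_{q\in\mathcal P}|q|_Y^{-n/2}a(\ell_q),\\ TJb&=\Sigma'b-\kappa\,\tilde b(n)e^{nt/2},&\Sigma'b&=\sum_{k\in\mathcal P}|k|_{Y^{-1}}^{-n/2}b(\ell_k^*).\end{aligned} \tag{4}$$

### B. Mean square

Fix a nonzero $\chi\ge0$ in $C_c^\infty(\mathcal C)$, and let $c=\kappa\int\chi$. Let $\omega_q$ be the density of the image of the measure $\chi|q|_Y^{-n}dt\,dY$ under $\ell_q$. Let $\omega_k^*$ be that of $\chi|k|_{Y^{-1}}^{-n}dt\,dY$ under $\ell_k^*$. The locally finite sums $\omega=\sum\omega_q$ and $\omega^*=\sum\omega_k^*$ are smooth and vanish near $-\infty$.

**Proposition 2.** *Both $\omega$ and $\omega^*$ tend to $c$ at $+\infty$. The operator $T$ extends to a bounded operator $L^2(\mathbb R)\to L^2(\chi)$, and*
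$$T^*T=\omega+J\omega^*J-c+\text{compact}. \tag{5}$$

*Proof.* The Laplace transforms of $\omega$ and $\omega^*$ are
$$\Omega(z)=\int\chi e^{-zt}E(Y,n+z),\qquad \Omega^*(z)=\int\chi e^{zt}E(Y^{-1},n+z).$$
In $\operatorname{Re}z\ge-1/2$ each has only a simple pole at $0$, with residue $c$. Integration by parts in $t$ shows that they decay rapidly in vertical strips. Laplace inversion now gives $\omega,\omega^*=c+O(e^{-\ell/2})$.

Put $s=n/2+i\tau$, $s'=n/2+i\tau'$ and $\eta=\tau-\tau'$. Write sesquilinear forms as $(2\pi)^{-2}\iint k(\tau,\tau')\tilde v(s)\overline{\tilde v'(s')}\,d\tau\,d\tau'$. The kernel of $T^*T$ is $\int\chi e^{-i\eta t}E(Y,s)\overline{E(Y,s')}$. The kernel of $\omega+J\omega^*J$ is the boundary value
$$\Omega(0+i\eta)+\sigma(s)\overline{\sigma(s')}\,\Omega^*(0-i\eta).$$
The two poles contribute $2\pi c$ times the Dirac mass at $\eta=0$, which is the kernel of $c$. Their principal values add up to a continuous function.

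The remaining term in (5) therefore has kernel $\int\chi e^{-i\eta t}\mathcal R$, where
$$\mathcal R=E(Y,s)\overline{E(Y,s')}-E(Y,n+i\eta)-\sigma(s)\overline{\sigma(s')}E(Y^{-1},n-i\eta). \tag{6}$$
Apply Lemma 1 to the test function $\int\chi e^{-i\eta t}dt$, whose $C^m$ norms decay rapidly in $\eta$. The kernel is then $O((1+|\tau|)^{-1/8}(1+|\eta|)^{-2})$. Its part with bounded $\tau$ is Hilbert–Schmidt, and its part with large $\tau$ has small norm by Schur's test. ∎

By density, (4) holds for all $a,b\in H_L$.

### C. Finiteness

Let $B$ be an open ball for the Frobenius norm, with centre $C_0$, radius $r_B$ and closure in $\mathcal C$. Call it *generic* if $(C_0\pm r_BI)q$ is never parallel to $k$ for $q,k\in\mathcal P$. Since $n\ge2$, this excludes only a null set of centres. From now on $B$ is generic and $\chi$ is positive exactly on $B$.

The *ridge spaces* are the closed subspaces of $L^2(\chi)$ given by
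$$\{|q|_Y^{-n/2}g(\ell_q):g\in L^2(\omega_q)\},\qquad \{|k|_{Y^{-1}}^{-n/2}g(\ell_k^*):g\in L^2(\omega_k^*)\}.$$
Lemma 3 shows that the inner product between any two distinct ridge spaces is a compact form.

**Proposition 3.** *There is $L=L(B)$ with the following property. Let $v_1,v_2,\dots\in L^2(\mathbb R)$ satisfy $Tv_j\in\operatorname{span}(e^{nt/2},e^{-nt/2})$ on $B$. Then some nontrivial finite linear combination of the $v_j$ equals $a+Jb$, where $a,b\in H_L$, $a$ vanishes on every $\ell_q(B)$, and $b$ vanishes on every $\ell_k^*(B)$.*

*Proof.* Choose $L$ so that $\omega,\omega^*\ge3c/4$ on $[L,\infty)$. By Lemma 2, the map $(a,b)\mapsto a+Jb$ on $H_L\oplus H_L$ has Gram operator $I+$ compact, so its range is closed. The orthogonal complement $H^\circ$ of this range consists of the $v^\circ$ such that $v^\circ$ and $Jv^\circ$ both vanish on $(-\infty,L)$.

Let $\mathcal K=L^2((-\infty,L),\omega)$ and $\mathcal K'=L^2((-\infty,L),\omega^*)$. Consider
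$$S:H^\circ\oplus\mathcal K\oplus\mathcal K'\to L^2(\chi),\qquad S(v^\circ,a,b)=Tv^\circ+\Sigma a+\Sigma'b.$$
We claim that $S^*S$ is coercive up to a compact operator.

On $H^\circ$, formula (5) gives $\|Tv^\circ\|^2\ge\frac c2\|v^\circ\|^2$ up to a compact form. Only finitely many terms of $\Sigma$ and $\Sigma'$ are nonzero on $B$. So Lemma 3 gives $\|\Sigma a+\Sigma'b\|^2=\|a\|_{\mathcal K}^2+\|b\|_{\mathcal K'}^2$ up to a compact form. It remains to show that $\langle\Sigma a,Tv^\circ\rangle$ is compact, since the form with $\Sigma'$ is symmetric to it. Split $a$ according to whether $\omega>\varepsilon$ or $\omega\le\varepsilon$.

On the first part the norm of $\mathcal K$ controls the $L^2$ norm. As $a$ and $v^\circ$ have disjoint supports, (4) and (5) give
$$\langle\Sigma a,Tv^\circ\rangle=\langle(\omega^*-c)Ja,Jv^\circ\rangle+\text{compact}.$$
This form is compact by Lemma 2, because $\omega^*-c$ is bounded and tends to zero at $+\infty$.

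On the second part $\Sigma a$ is supported where $\omega(\ell_q)\le\varepsilon$ for one of finitely many $q$. Each $\omega(\ell_q)$ is continuous and positive on $B$. Hence the supremum of $\chi$ on this set tends to zero with $\varepsilon$. Moreover, $T$ is bounded into the unweighted space $L^2(B)$, by Proposition 2 with a larger cutoff. By Cauchy–Schwarz, this part of the form tends to zero in norm. The claim follows.

So $S$ has a finite-dimensional kernel, and the preimage of $\operatorname{span}(e^{\pm nt/2})$ is finite-dimensional too. Write $v_j=v_j^\circ+a_j+Jb_j$. By (4), all triples $(v_j^\circ,a_j,b_j)$ lie in that preimage. Some nontrivial combination of them is therefore zero in $H^\circ\oplus\mathcal K\oplus\mathcal K'$. Since $\omega>0$ on each $\ell_q(B)$ and $\omega^*>0$ on each $\ell_k^*(B)$, this is the assertion. ∎

## IV. Derivation of the band limit

Let the force be Eulerian on a region $U$. The values of $V$ near zero do not affect $W$ on $U$. We change them so that $V$ stays continuous, vanishes near zero, and satisfies $\int_0^\infty V\,dr=0$. The Mellin transform $\mathcal M(s)=\int_0^\infty V(r)r^{s-1}dr$ is then holomorphic for $\operatorname{Re}s<n+\delta$, and $\zeta\mathcal M$ has no pole there.

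### A. Splitting the Mellin transform

Fix a generic ball $B$ with closure in $U$, and a smaller concentric ball $B'$. Choose $h_0\in(0,1)$ such that $e^{2h}B'\subset B$ and $e^{2h}B\subset U$ for $|h|\le h_0$. For $\psi\in C_c^\infty(-h_0,h_0)$ put
$$V_\psi(r)=\int\psi(h)V(e^hr)\,dh,\qquad \Psi(s)=\int\psi(h)e^{-sh}dh.$$
The Mellin transform of $V_\psi$ is $\Psi\mathcal M$. By Proposition 1, its energy $W_\psi$ lies in $\operatorname{span}(1,\rho)$ on $B$. Mellin inversion and a contour shift give
$$W_\psi(C)=\frac1{2\pi i}\int_{(n/2)}\Psi(s)\mathcal M(s)Z(Y,s)e^{-st}ds+\text{const}\cdot\rho. \tag{7}$$
So the function $v$ with $\tilde v=\Psi\zeta\mathcal M$ satisfies $Tv\in\operatorname{span}(e^{\pm nt/2})$ on $B$.

Replacing $\psi$ by its $j$-th derivative multiplies $\Psi$ by $s^j$. Proposition 3 therefore gives a nonzero polynomial $p$ with
$$p(s)\Psi(s)\zeta(s)\mathcal M(s)=\tilde a(s)+\sigma(n-s)\tilde b(n-s),\qquad\operatorname{Re}s=n/2, \tag{8}$$
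where $a,b$ are as in that proposition.

The functions $e^{-Ls}\tilde a$ and $e^{-Ls}\tilde b$ belong to the Hardy space $H^2$ of the half-plane $\operatorname{Re}s>n/2$. Identity (8) expresses each of them through functions holomorphic on the other side of the line. By Morera's theorem, both continue holomorphically across the line. Multiplying (8) by $\Psi/(p\zeta)$ yields
$$\Psi^2\mathcal M(s)=\mathcal M_0(s)+\frac{\gamma(s)}{\gamma(n-s)}\mathcal M_1(n-s), \tag{9}$$
where
$$\mathcal M_0(s)=\frac{\Psi(s)\tilde a(s)}{p(s)\zeta(s)},\qquad \mathcal M_1(s)=\frac{\Psi(n-s)\tilde b(s)}{p(n-s)\zeta(s)}.$$

### B. Absence of poles

We show that $\mathcal M_0$ and $\mathcal M_1$ have no poles in $\operatorname{Re}s\ge n/2$.

Insert (9) into formula (7) for $\psi*\psi$, indenting the contour to the left of any roots of $p$ on it. Choose $d>n$ such that all roots satisfy $n-d<\operatorname{Re}s<d$. Move the $\mathcal M_0$ integral to $\operatorname{Re}s=d$. In the $\mathcal M_1$ integral, apply the functional equation and move to $\operatorname{Re}s=n-d$. The rapid decay of $\Psi$ justifies both shifts.

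Now expand the Dirichlet series. Since $W_{\psi*\psi}\in\operatorname{span}(1,\rho)$ on $B'$, we obtain on $B'$
$$\begin{aligned}&\sum_{\operatorname{Re}s\ge n/2}\operatorname{Res}\,\mathcal M_0(s)Z(Y,s)e^{-st}-\sum_{\operatorname{Re}s<n/2}\operatorname{Res}\,\mathcal M_1(n-s)Z(Y^{-1},n-s)e^{-st}\\&\qquad=\sum_{q\in\mathcal P}a_1(\ell_q)+\rho\sum_{k\in\mathcal P}b_1(\ell_k^*)+\alpha'+\beta'\rho,\end{aligned} \tag{10}$$
with constants $\alpha',\beta'$ and
$$a_1(\ell)=\frac1{2\pi i}\int_{(d)}\zeta\mathcal M_0\,e^{-s\ell}ds,\qquad b_1(\ell)=\frac1{2\pi i}\int_{(d)}\zeta\mathcal M_1\,e^{-s\ell}ds.$$

Sending $d\to\infty$ shows that $a_1$ and $b_1$ vanish for $\ell>L+1$. So the sums in (10) are finite. Furthermore,
$$p(-\partial_\ell)a_1(\ell)=\int\psi(h)\,a(\ell+h)\,e^{-n(\ell+h)/2}dh,$$
which vanishes on $\ell_q(B')$. On this interval $a_1$ is therefore an *exponential polynomial*, that is, a finite linear combination of functions $\ell^je^{\lambda\ell}$ with $\lambda\in\mathbb C$. The same holds for $b_1$ on each $\ell_k^*(B')$. Replace each term of (10) by its exponential polynomial. Both sides are then real analytic on $\mathcal C$, so the identity holds on all of $\mathcal C$.

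Suppose that $\mathcal M_0$ has a pole of order $m$ at $s_0$, with $\operatorname{Re}s_0\ge n/2$. Let $Z_0(Y)$ be the constant term of the Laurent series of $Z(Y,s)$ at $s_0$. Comparing the coefficients of $t^{m-1}e^{-s_0t}$ in (10) gives, on $X$,
$$Z_0(Y)=\text{const}+\sum_q|q|_Y^{-s_0}\pi_q(\log|q|_Y)+\sum_k|k|_{Y^{-1}}^{s_0-n}\pi_k^*(\log|k|_{Y^{-1}}), \tag{11}$$
with finite sums and polynomials $\pi_q,\pi_k^*$. Lemma 4 shows that no such identity exists.

A pole of $\mathcal M_1$ in $\operatorname{Re}s>n/2$ would give (11) with $Y^{-1}$ in place of $Y$. On the line itself, $\mathcal M_1$ is regular by (9).

### C. Removing the average

Outside a compact subset of the half-plane, $e^{-s}\Psi/(p\zeta)$ is bounded. Hence $e^{-(L+1)s}\mathcal M_0\in H^2$, and likewise for $\mathcal M_1$. By the Paley–Wiener theorem, $\mathcal M_0$ and $\mathcal M_1$ are Mellin transforms of radial functions in $L^2(\mathbb R^n)$ supported in the ball $Q$ of radius $e^{L+1}$. The last term of (9) is the Mellin transform of the Fourier transform of the second of these functions. Thus
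$$V_{\psi*\psi}\in L^2_{\rm rad}(Q)+\widehat{L^2_{\rm rad}(Q)}.$$

This sum of subspaces is closed, because the Fourier transform compressed to $Q$ is Hilbert–Schmidt. Also, $Q$ does not depend on $\psi$. Letting $\psi$ run through an approximate identity gives $V=V_0+\hat G$ with $V_0,G\in L^2_{\rm rad}(Q)$, and we may take real parts.

The function $\hat G$ is continuous and equals $V$ at large distances, so it is integrable. Hence $G$ is continuous. The change made to $V$ near zero can be absorbed in $V_0$. We have obtained the following.

**Proposition 4.** *If the force is Eulerian on some region, then $V$ has the form (2).*

## V. Classification of Eulerian forces

### A. Range and bandwidth

For a region $U$ define the sets of direct and reciprocal distances
$$D=\{|q|_C:q\in\mathcal P,\ C\in U\},\qquad D^*=\{|k|_{C^{-1}}:k\in\mathcal P,\ C\in U\}.$$
Both are open. Both contain a half-line, because the lengths of consecutive vectors $me_1+e_2$ have ratios tending to one. Let $(R,\infty)$ and $(K,\infty)$ be their unbounded components.

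We say that $U$ has *no gaps* if $D$ and $D^*$ are connected. This holds, for example, if $U$ contains $l^2I$ for all $l$ in an interval $[l_0,2l_0]$. Indeed, the lengths $1,\sqrt2,\sqrt5,\sqrt{10},\dots$ of the vectors above have consecutive ratios below $2$.

**Theorem 1.** *Let Assumption 1 hold and let $U$ be a region. If the force is Eulerian on $U$, then $P=\beta\rho^2$ for a constant $\beta$, and there is a continuous radial function $G$ such that*
$$G(\xi)=0\ \text{ for }|\xi|\ge K,\qquad V(r)=\hat G(r)\ \text{ for }r>R. \tag{12}$$
*If $U$ has no gaps, then (12) is also sufficient, and $\beta=G(0)/2$.*

*Proof of necessity.* Put $g(\ell)=V_0^\sharp(e^\ell)$ and $g^*(\ell)=G^\sharp(e^\ell)$. By Propositions 1 and 4 and formula (3),
$$\sum_qg(\ell_q)+\rho\sum_kg^*(\ell_k^*)\in\operatorname{span}(1,\rho)\quad\text{on }U, \tag{13}$$
where $q$ and $k$ run over fixed finite sets.

Take any generic ball $B$ with closure in $U$. Averaging (13) over dilations, with a weight $\psi$ supported near zero, gives a relation of the same form on $B$. After multiplication by $e^{nt/2}$, each of its terms lies in a ridge space. By Lemma 3, the tuples of terms satisfying such a relation form a finite-dimensional space.

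Hence the functions $\int\psi(h)g(\ell+h)\,dh$, restricted to $\ell_q(B)$, form a finite-dimensional space as $\psi$ varies. This space is invariant under differentiation, so it consists of exponential polynomials. It contains $g$ as a limit. The same argument applies to $g^*$.

Generic balls cover $U$, and $U$ is connected. So $g$ is an exponential polynomial on each interval $\ell_q(U)$, and $g^*$ is one on each $\ell_k^*(U)$. In particular, $V_0^\sharp$ is analytic on $D$. It vanishes for large $r$, hence on all of $(R,\infty)$. Möbius inversion, $V_0(r)=\sum_m\mu(m)V_0^\sharp(mr)$, gives $V_0=0$ there. In the same way $G=0$ on $(K,\infty)$.

*Proof of sufficiency.* If $U$ has no gaps, (12) makes both sums in (3) vanish on $U$. ∎

### B. Regions with gaps

Gaps allow cancellations between finitely many shells. For instance, near $C=I$ let $V=2(n-1)r^2$ near $r=1$, let $V=-r^2$ near $r=\sqrt2$, and let $V$ vanish beyond $r=3/2$. Then $W=0$. The next theorem describes all such cancellations.

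**Theorem 2.** *Under Assumption 1, the force is Eulerian on a region $U$ if and only if $V$ has the form (2) and, for all $q,k\in\mathcal P$ and $C\in U$,*
$$V_0^\sharp(|q|_C)=p_q(q^TCq)+\frac{c_q}{|q|_C},\qquad G^\sharp(|k|_{C^{-1}})=p_k^*(k^TC^{-1}k)+\frac{c_k^*}{|k|_{C^{-1}}},$$
*where the polynomials $p_q,p_k^*$ and the numbers $c_q,c_k^*$ are zero for all but finitely many indices and satisfy the following conditions.*

1. *The sums $\sum_qp_q(q^TCq)$ and $\sum_kp_k^*(k^TC^{-1}k)$ are both constant.*
2. *If $n\ge3$, all $c_q$ and $c_k^*$ vanish. If $n=2$, then $c_k^*=-c_q$ whenever $k\perp q$.*

*Proof of sufficiency.* For $n=2$ and $k\perp q$ we have $|k|_{C^{-1}}=\rho|q|_C$. So the terms with $c_q$ and $c_k^*$ cancel in (3), and Proposition 1 applies.

*Proof of necessity.* By the preceding proof, (13) can be written as
$$\sum_qg_q(q^TCq)+\Delta^{-1/2}\sum_kg_k^*(k^TC^{-1}k)=\alpha'+\beta'\Delta^{-1/2}, \tag{14}$$
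where each $g_q$ and $g_k^*$ is a finite linear combination of functions $x^\lambda\log^jx$. The substitution $C\mapsto C^{-1}$, followed by multiplication by $\Delta^{-1/2}$, exchanges the two sums.

Identity (14) continues along paths of complex symmetric matrices that avoid the hypersurfaces
$$q^TCq=0,\qquad k^T\operatorname{adj}(C)\,k=0,\qquad \Delta=0.$$

Let $n\ge3$. The last two polynomials are symmetric determinants of sizes $n-1$ and $n$, after a change of basis, so they are irreducible and nonlinear. Near a general point of the hyperplane $q^TCq=0$, every term of (14) other than $g_q$ is therefore holomorphic. Then $g_q$ is holomorphic at zero, and so it is a polynomial. By symmetry, each $g_k^*$ is a polynomial too.

Let $n=2$, and put $x=q^TCq$. The same argument shows that
$$g_q(x)+\Delta^{-1/2}g_k^*(x/\Delta),\qquad k\perp q,$$
is holomorphic at $x=0$. Here $x$ and $\Delta$ are independent local coordinates. The operator $x\partial_x+\Delta\partial_\Delta+\frac12$ annihilates the second term. Hence $(x\partial_x+\frac12)g_q$ is a polynomial, which gives $g_q=p_q+c_qx^{-1/2}$. By symmetry $g_k^*=p_k^*+c_k^*x^{-1/2}$, and holomorphy forces $c_q+c_k^*=0$.

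In both cases only the polynomial parts remain in (14). Since $\Delta^{-1/2}$ is not a rational function of $C$, condition 1 follows. ∎

### C. Consequences

**Corollary 1.** *Let Assumption 1 hold and let $f$ decay exponentially. If the force is Eulerian on a region $U$, then $f=0$ on $(R,\infty)$ and $P=0$ on $U$.*

*Proof.* The function $\hat G$ decays exponentially, so $G$ is real analytic. It has compact support, hence $G=0$. Theorem 1 gives the first statement. By Theorem 2, $W$ is constant on $U$. ∎

**Corollary 2.** *Under Assumption 1, a potential that equals a nonzero Lennard-Jones, inverse-power, Yukawa, Morse or Gaussian potential at large distances is not Eulerian on any region, whatever its core.*

*Proof.* The last three are excluded by Corollary 1. For the first two, $\hat G$ is an entire function of $r$, while a nonzero finite sum of negative powers is singular at zero. ∎

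The last corollary concerns the return trip from the PDE to the ODE.

**Corollary 3.** *Let two forces satisfy Assumption 1 and have the same traceless part of $\Pi$ on a region $U$. Then their potentials differ on $(R,\infty)$ by a band-limited function of bandwidth at most $K$. If the difference of the forces decays exponentially, they coincide on $(R,\infty)$ and have the same stress on $U$.*

*Proof.* Apply Theorem 1 and Corollary 1 to the difference. ∎

*Remark 1.* The condition $n\ge2$ is necessary, since for $n=1$ every force is Eulerian. Decay alone cannot exclude Eulerian forces with nonzero pressure unless it is fast enough: a smooth $G$ in (12) gives one that decays faster than every power.

## VI. Conclusion

We classified the central forces, continuous and $O(r^{-n-1-\delta})$ at infinity, whose continuation in dimension $n\ge2$ is free of shear stress on an open set of strains. Apart from explicit cancellations between finitely many shells, band limitation is the only mechanism, and the pressure is always proportional to $\rho^2$. Within this class, every other pressure law in [1] relies on the isotropy assumption.

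Our argument uses compactness and gives no rate. It remains open how close to band-limited a potential must be when its shear stress is small but not zero.

## Appendix

We write $\langle x\rangle=1+|x|$.

**Lemma 1.** *For each compact subset of $X$ there is $m$ such that the function $\mathcal R$ in (6) satisfies*
$$\Big|\int\chi\,\mathcal R\,dY\Big|\ll\|\chi\|_{C^m}\langle\eta\rangle^m\langle\tau\rangle^{-1/8}$$
*for all smooth complex $\chi$ supported in that set and all real $\tau\ne\tau'$.*

*Proof.* The function $\mathcal R$ is continuous across $\eta=0$ and grows polynomially. We may therefore assume $|\tau|\ge2\langle\eta\rangle$. Below, implied constants may contain $\|\chi\|_{C^m}\langle\eta\rangle^m$.

*Case $n\ge3$.* For complex $w$ put $s_1=s+w$ and $s_2=\bar s'+w$. Define
$$\begin{aligned}\mathcal I(w)&=\int\chi\,Z(Y,s_1)Z(Y,s_2)\,dY,\\ \mathcal I_+(w)&=\zeta(s_1)\zeta(s_2)\int\chi\,E(Y,s_1+s_2)\,dY,\\ \mathcal I_-(w)&=g(w)\,\zeta(n-s_1)\zeta(n-s_2)\int\chi\,E(Y^{-1},2n-s_1-s_2)\,dY,\end{aligned}$$
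where $g(w)=\gamma(n-s_1)\gamma(n-s_2)/(\gamma(s_1)\gamma(s_2))$. Let $N=n^2$. By Stirling's formula, $g(w)\ll|\tau|^{-2\operatorname{Re}w}\langle|w|\rangle^{2N}$ for $-N\le\operatorname{Re}w\le1/4$.

On $\operatorname{Re}w=N$ we have
$$\mathcal I-\mathcal I_+=\zeta(s_1)\zeta(s_2)\sum_{q\ne q'\in\mathcal P}\int\chi\,|q|_Y^{-s_1}|q'|_Y^{-s_2}dY.$$
The oscillating factor in a term is $(|q'|_Y/|q|_Y)^{i\tau}$. Put $\theta=|q\wedge q'|/(|q||q'|)$. All derivatives of $\log(|q'|_Y/|q|_Y)$ of positive order are $O(\theta)$. Its gradient on $X$ is $\frac12(y'y'^T-yy^T)$, where $y,y'$ are the unit vectors along $Y^{1/2}q$ and $Y^{1/2}q'$. This gradient has size comparable to $\theta$.

Integrating by parts $N+1$ times, and comparing with the trivial bound, we bound the term by a fixed power of $\langle|w|\rangle$ times
$$(|q||q'|)^{-n/2-N}(|\tau|\theta)^{-N-1/4}\le|\tau|^{-N-1/4}(|q||q'|)^{-5/4}|q\wedge q'|^{-N}.$$

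The right side is summable. To see this, assume $|q'|\ge|q|$ and fix the nonzero integer bivector $q\wedge q'$. For given primitive $q$, the vector $q'$ lies in a single coset of $\mathbb Zq$, so $\sum|q'|^{-5/4}\ll|q|^{-5/4}$. The vector $q$ lies in the plane of the bivector, so $\sum|q|^{-5/2}\ll1$ uniformly. The sum over bivectors converges because $N>n(n-1)/2$.

Using the functional equation on $\operatorname{Re}w=-N$ and the same estimate, we conclude that
$$|\tau|^{\pm N}|\mathcal I-\mathcal I_\pm|\ll|\tau|^{-1/4}\langle|w|\rangle^{O(1)}\qquad\text{on }\operatorname{Re}w=\pm N. \tag{15}$$

Let $\Phi(w)=|\tau|^we^{w^2}/w$. The poles of $\mathcal I$ lie at heights $-\tau$ and $\tau'$, where $\Phi$ is exponentially small. The residue theorem and (15) give
$$\mathcal I(0)=\frac1{2\pi i}\int_{(N)}\mathcal I_+\Phi\,dw-\frac1{2\pi i}\int_{(-N)}\mathcal I_-\Phi\,dw+O(|\tau|^{-1/4}).$$
Move the first contour to $\operatorname{Re}w=-1/4$ and the second to $\operatorname{Re}w=1/4$. The explicit zeta factors keep real part at least $5/4$, and the new integrals are $O(|\tau|^{-1/4})$.

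We cross poles at $w=0$ and $w=-i\eta/2$. At the latter point $s_1+s_2=n$. There $g=1$, the zeta products agree, and the two residues cancel. Thus
$$\mathcal I(0)=\mathcal I_+(0)+\mathcal I_-(0)+O(|\tau|^{-1/4}).$$
Dividing by $\zeta(s)\zeta(\bar s')$, which is bounded away from zero, proves the estimate.

*Case $n=2$.* Here $X$ is the hyperbolic plane and $E(Y^{-1},s)=E(Y,s)$. The function $E(\cdot,s)$ is the Eisenstein series of the modular group with constant term $y^{s/2}+\sigma(s)y^{1-s/2}$. Put $\lambda=\tau+\tau'$ and
$$\mathcal F=\mathcal R-\sigma(s)E(\cdot,2-i\lambda)-\sigma(\bar s')E(\cdot,2+i\lambda).$$
The two subtracted terms have polynomial size and Laplace eigenvalues of size $\tau^2$. Repeated integration by parts shows that they contribute $O(|\tau|^{-1})$ against $\chi$. Comparing constant terms shows that $\mathcal F$ is bounded on the modular surface.

We use the regularized Rankin–Selberg formulas of Zagier [17], as in [14, Sec. 5]. They state that $\mathcal F$ is orthogonal to the constants and to the odd cusp forms, and give its remaining coefficients. Let $\varphi$ be either a normalized even Hecke–Maass cusp form with eigenvalue $\frac14+r^2$, or the series $E(\cdot,1+2ir)$. Then
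$$|\langle\mathcal F,\varphi\rangle|=\text{const}\cdot\frac{\big|c_\varphi\,\Lambda(\varphi,\frac{1+i\lambda}2)\,\Lambda(\varphi,\frac{1+i\eta}2)\big|}{|\gamma(s)\zeta(s)\gamma(s')\zeta(s')|}.$$
Here $\Lambda(\varphi,w)=\gamma(w+ir)\gamma(w-ir)L(\varphi,w)$, with $L(\varphi,w)=\zeta(w+ir)\zeta(w-ir)$ in the Eisenstein case. The first Fourier coefficient $c_\varphi$ is $O(\langle r\rangle e^{\pi|r|/2})$ [18].

In both cases
$$L(\varphi,\tfrac12+ix)\ll_\varepsilon(1+|x|+|r|)^{1/3+\varepsilon},$$
by Jutila and Motohashi [19] and by Weyl's bound for $\zeta$ [16]. Stirling's formula gives the exponential factor
$$\exp\tfrac\pi4\Big(2|r|+|\tau|+|\tau'|-\sum_\pm|\tfrac\lambda2\pm r|-\sum_\pm|\tfrac\eta2\pm r|\Big)\le1,$$
since $|\tau|+|\tau'|=|\lambda|$. The power factor is $O(|\tau|^{-1/2}\langle r\rangle^{1/2})$. Hence $\langle\mathcal F,\varphi\rangle\ll|\tau|^{-1/8}\langle r\rangle^3$.

The spectral coefficients of the periodization of $\chi$ decay faster than any power of $r$. Parseval's identity and Weyl's law finish the proof. ∎

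**Lemma 2.** *Let $\mathbf 1_L$ be the orthogonal projection onto $H_L$. Then $\mathbf 1_{L'}J\mathbf 1_L$ is compact for all $L,L'$.*

*Proof.* For $v\in C_c^\infty(\mathbb R)$,
$$Jv(\ell)=\frac1{2\pi i}\int_{(n/2)}\sigma(s)\tilde v(s)e^{(s-n/2)\ell}ds.$$
Move the contour to $\operatorname{Re}s=n/2+1/4$. No pole is crossed. On the new line $\sigma\ll\langle\tau\rangle^{-1/4}|\zeta(n-s)|$, which tends to zero by the convexity bound.

So $\mathbf 1_{L'}J\mathbf 1_L$ is the composition of four operators: multiplication by $e^{\ell/4}1_{\ell<L}$, a bounded Fourier multiplier vanishing at infinity, a reflection, and multiplication by $e^{\ell/4}1_{\ell<L'}$. The product of the first two is compact, since both functions are bounded and vanish at infinity. ∎

**Lemma 3.** *If $B$ is generic, the inner product of $L^2(\chi)$ is a compact form on any pair of distinct ridge spaces.*

*Proof.* Let $\ell,\ell'$ be the two functions involved. The gradients of $\ell_q$ and $\ell_k^*$ are nonzero multiples of $qq^T$ and $C^{-1}kk^TC^{-1}$. So the gradients of $\ell$ and $\ell'$ can be parallel only for a pair $\ell_q,\ell_k^*$, and only on the cone $\Xi=\{C:Cq\parallel k\}$. This cone meets $X$ in a null set. For other pairs let $\Xi$ be empty.

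No point of $\bar B$ is an extremum over $\bar B$ of both functions. At such a point both gradients would be normal to $\partial B$, so it would belong to $\Xi$. It would also equal $C_0\pm r_Bqq^T/|q|^2$, and this contradicts genericity.

By a partition of unity, we may therefore work on a compact subset $B_1$ of $\bar B$ that one of the functions, say $\ell'$, maps into the open interval $\ell'(B)$. The weight of the ridge space of $\ell'$ is bounded below on $\ell'(B_1)$.

Let $O_\varepsilon$ be the $\varepsilon$-neighbourhood of $\partial B\cup\Xi$. Compute in the coordinates $(\ell',Y)$. Since $\chi$ vanishes on $\partial B$ and $\Xi\cap X$ is null,
$$\int_{B_1\cap O_\varepsilon}\chi\,|g'(\ell')|^2\le o(1)\,\|g'\|^2\qquad(\varepsilon\to0)$$
uniformly over this ridge space. By Cauchy–Schwarz, the part of the form supported in $O_\varepsilon$ tends to zero in norm.

The rest is supported in a compact subset of $B$ on which $(\ell,\ell')$ is a submersion. It has a bounded kernel with compact support in $\ell(B)\times\ell'(B)$, so it is Hilbert–Schmidt. ∎

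**Lemma 4.** *If $\operatorname{Re}s_0\ge n/2$, there is no identity of the form (11) on $X$.*

*Proof.* Choose a primitive vector that differs from all $q$ in (11) and is orthogonal to none of the $k$. After a unimodular change of basis it is $e_1$. Put
$$Y_\varepsilon=\operatorname{diag}\big(\varepsilon^2,\varepsilon^{-2/(n-1)},\dots,\varepsilon^{-2/(n-1)}\big).$$
As $\varepsilon\to0$, the lengths in (11) satisfy $|q|_{Y_\varepsilon}\to\infty$ and $|k|_{Y_\varepsilon^{-1}}\asymp\varepsilon^{-1}$. So the right side is $o(\varepsilon^{-\operatorname{Re}s_0})$.

Poisson summation in the first coordinate gives the Chowla–Selberg expansion [15]
$$Z(Y_\varepsilon,s)=\zeta(s)\,\varepsilon^{-s}+\nu(s)\,\varepsilon^{(s-n)/(n-1)}+o(1).$$
Here $\nu$ is meromorphic and independent of $\varepsilon$. The remainder is entire in $s$ and tends to zero locally uniformly.

If $\operatorname{Re}s_0>1$, this gives $Z_0(Y_\varepsilon)\sim\zeta(s_0)\varepsilon^{-s_0}$ with $\zeta(s_0)\ne0$.

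Otherwise $n=2$ and $\operatorname{Re}s_0=1$. For $s_0\ne1$ we get
$$\varepsilon Z_0(Y_\varepsilon)=\zeta(s_0)\varepsilon^{1-s_0}+\nu(s_0)\varepsilon^{s_0-1}+o(1).$$
This does not tend to zero, since $\zeta(s_0)\ne0$ and the two frequencies differ. For $s_0=1$ the poles of $\zeta$ and $\nu$ cancel, and $\varepsilon Z_0(Y_\varepsilon)=-2\log\varepsilon+O(1)$.

In every case the left side of (11) is not $o(\varepsilon^{-\operatorname{Re}s_0})$. ∎
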